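\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
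\newcommand{\bx}{\overline{x}}
\newcommand{\by}{\overline{y}}
\newcommand{\bv}{\overline{v}}
\newcommand{\bp}{\overline{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\WS}{\mathrm{WS}}
\newcommand{\SQ}{\mathrm{SQ}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}

\title{Graphical derivatives of normal cone maps to conic constraint sets without metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the graphical derivative of the normal cone map to $\Gamma=g^{-1}(K)$ at a normal that admits a Lagrange multiplier. Here $g$ is twice continuously differentiable, and $K$ is a closed convex set that is $C^2$-cone reducible or, more generally, parabolically derivable and parabolically regular. Liu, Sun and Pan gave an exact formula under the strict Robinson constraint qualification, and later work relaxed this assumption to metric subregularity. We prove an exact formula under a strictly weaker, weighted error bound, which allows the tangent cone to $\Gamma$ to be nonconvex. We then give a pointwise condition that is necessary and sufficient for the formula to hold for all mappings with a prescribed second-order Taylor polynomial. However degenerate the first derivative of $g$ may be, this condition holds for every second derivative outside a closed set of measure zero.
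\end{abstract}

\section{Introduction}\label{sec1}

The response of a constrained equilibrium to small perturbations is governed by generalized derivatives of the normal cone map to its feasible set; see \cite{RW98,BS00}. In applications these derivatives have to be expressed through the data of the constraints. This requires a constraint qualification, and much effort has gone into making it as weak as possible.

Let $\X,\Y$ and $\mathbb{P}$ be Euclidean spaces, let $g:\X\to\Y$ be twice continuously differentiable, and let $K\subseteq\Y$ be closed and convex. We study the graphical derivative $D\cN_\Gamma(\bx|\bv)$ of the normal cone map to
\[
 \Gamma:=g^{-1}(K).
\]
Our assumption on $K$, stated in Subsection \ref{sec2.1}, holds for all $C^2$-cone reducible sets. In particular it holds for polyhedra, Lorentz cones, positive semidefinite cones and their products. The derivative $D\cN_\Gamma(\bx|\bv)$ is the object needed to decide the isolated calmness of the solution map
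\begin{equation}\label{Smap}
 \mathcal{S}(p):=\{x\in\X\mid 0\in F(p,x)+\cN_\Gamma(x)\},
\end{equation}
where $F:\mathbb{P}\times\X\to\X$ is locally Lipschitz and directionally differentiable.

For nonpolyhedral $K$, the early formulas required nondegeneracy of $\bx$; see Mordukhovich, Outrata and Ram\'irez \cite{MOR15}. Liu, Sun and Pan \cite[Theorem 3.1]{LSP} treated $C^2$-cone reducible sets under the strict Robinson constraint qualification (SRCQ) and the metric subregularity of an auxiliary KKT map. Another line of work is based on the metric subregularity constraint qualification (MSCQ), which asks that
\begin{equation}\label{MSCQ}
 \dist(x,\Gamma)\le\kappa\dist(g(x),K)\quad\text{for some $\kappa>0$ and all $x$ near $\bx$}.
\end{equation}
Under MSCQ alone, the derivative was computed for inequality systems by Chieu and Hien \cite{CH17}, following Gfrerer and Outrata \cite{GO16}, and for the Lorentz cone by Hang, Mordukhovich and Sarabi \cite{HMS20}. Gfrerer and Mordukhovich \cite{GM19} covered all $C^2$-cone reducible sets, and Mohammadi, Mordukhovich and Sarabi \cite[Section 9]{MMS21} covered parabolically regular sets. The last two papers are the closest to this one. In the reducible case the formula reads
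\begin{equation}\label{formula}
 D\cN_\Gamma(\bx|\bv)(d)=\{\cH_\lambda d\mid\lambda\in\cM(\bv;d)\}+\cN_{\cC_\Gamma}(d),
 \qquad \cC_\Gamma:=\cT_\Gamma(\bx)\cap\bv^\perp .
\end{equation}
Here $\cM(\bv;d)$ is the set of directional multipliers, and $\cH_\lambda$ is the Hessian of $\ip{\lambda}{g}$ corrected by the curvature of $K$; see Subsection \ref{sec2.2}.

MSCQ forces $\cT_\Gamma(\bx)$ to be the linearized cone, which is convex. It therefore excludes crossings and pinch points of the feasible set, such as the origin for the constraint $\|(x_1,x_2)\|\le x_3x_4$. Tangent cones and optimality conditions at such points have been studied through $2$-regularity \cite{Avakov85,AAI08} and through Gfrerer's metric pseudo-subregularity \cite{Gfrerer14}. In \cite{GO16b}, $2$-regularity is used together with subregularity to compute limiting coderivatives. We know of no general formula for $D\cN_\Gamma$ at points where MSCQ fails.

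In this paper we remove MSCQ. For a normal $\bv\in\nabla g(\bx)\cN_K(g(\bx))$ we prove three results.
\begin{itemize}
\item[(i)] An exact formula for $D\cN_\Gamma(\bx|\bv)$ holds under an error bound that we call \emph{weighted subregularity} (Theorem \ref{main}). For reducible sets it is \eqref{formula} again, now with the limiting normal cone to a possibly nonconvex cone $\cC_\Gamma$ (Corollary \ref{cor-red}). The error bound lets the constant in \eqref{MSCQ} grow like $1/\|x-\bx\|$. Only the loss in $\ip{\bv}{\cdot}$ caused by restoring feasibility has to stay proportional to the residual.
\item[(ii)] A pointwise condition on the abnormal multipliers is necessary and sufficient for the formula to hold for all $C^2$ mappings with the same second-order Taylor polynomial as $g$ (Theorem \ref{sharp}). Thus no weaker hypothesis on $g(\bx)$, $g'(\bx)$ and $g''(\bx)$ can guarantee the formula.
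\item[(iii)] For arbitrary fixed $g(\bx)$, $g'(\bx)$ and $\bv$, this condition holds for all $g''(\bx)$ outside a closed null set (Theorem \ref{generic}). In contrast, MSCQ fails on an open half-space of second derivatives whenever Robinson's constraint qualification fails and the linearized cone is nontrivial.
\end{itemize}
Section \ref{sec4} applies the formula to the isolated calmness of $\mathcal{S}$. The existence of a multiplier for $\bv$ is automatic under MSCQ, and it is necessary for \eqref{formula} at $d=0$. Normals without a multiplier are not treated here.

We write $\B(z,\varepsilon)$ for a closed ball and $\B$ for the closed unit ball. For a set $\Omega$, the symbols $\delta_\Omega$, $\sigma(\cdot,\Omega)$ and $\Pi_\Omega$ denote its indicator function, support function and projection. The adjoint of $g'(x)$ is $\nabla g(x)$, and $\partial$ is the subdifferential of convex analysis.

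\section{Preliminaries}\label{sec2}

For a closed set $\Omega$, we denote by $\cT_\Omega$, $\hN_\Omega$ and $\cN_\Omega$ the contingent cone, the regular normal cone and the limiting normal cone \cite[Chapter 6]{RW98}. They are empty at points outside $\Omega$. The graphical derivative is defined by
\[
 w\in D\cN_\Gamma(\bx|v)(d)\iff(d,w)\in\cT_{\gph\cN_\Gamma}(\bx,v).
\]
A pair $(d,w)$ is a \emph{derivable} tangent at $(\bx,v)$ if $\dist((\bx+td,v+tw),\gph\cN_\Gamma)=o(t)$ as $t\downarrow0$. The derivable tangents form a closed cone. If every tangent is derivable, $\cN_\Gamma$ is \emph{proto-differentiable} at $\bx$ for $v$.

Since $\gph\cN_\Gamma=\cl\gph\hN_\Gamma$, these notions are the same for $\cN_\Gamma$ and $\hN_\Gamma$. Our formulas therefore apply to both maps, and in the proofs we work with regular normals. By \cite[Theorem 6.14]{RW98}, one always has
\begin{equation}\label{easy}
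 \nabla g(x)\cN_K(g(x))\subseteq\hN_\Gamma(x)\qquad\forall x\in\Gamma.
\end{equation}

\subsection{Second-order assumption on $K$}\label{sec2.1}

Fix $\bx\in\Gamma$ and put $\by:=g(\bx)$. For $\lambda\in\cN_K(\by)$ and $h\in\Y$, the second subderivative of $\delta_K$ and the inner second-order tangent set are
\begin{align*}
 \mathrm{d}^2\delta_K(\by|\lambda)(h)&:=\liminf_{t\downarrow0,\,h'\to h}\Big\{\delta_K(\by+th')-\frac2t\ip{\lambda}{h'}\Big\},\\
 \cT^{i,2}_K(\by,h)&:=\big\{p\in\Y\mid\dist(\by+th+\tfrac12t^2p,K)=o(t^2)\big\}.
\end{align*}
Throughout the paper we assume the following.
\begin{itemize}
\item[{\bf(P)}] For all $\lambda\in\cN_K(\by)$ and $h\in\cT_K(\by)\cap\lambda^\perp$, the set $\cT^{i,2}_K(\by,h)$ is nonempty and
\[
 \mathrm{d}^2\delta_K(\by|\lambda)(h)=-\sigma\big(\lambda,\cT^{i,2}_K(\by,h)\big).
\]
\end{itemize}
The inequality ``$\le$'' in (P) follows from the definitions. By \cite[Theorem 3.3]{MMS21}, (P) holds if $K$ is parabolically derivable at $\by$ for every tangent and parabolically regular at $\by$ for every normal.

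Recall from \cite[Definition 3.135]{BS00} that $K$ is \emph{$C^2$-cone reducible} at $\by$ if it coincides near $\by$ with $\Xi^{-1}(D)$, where $D$ is a pointed closed convex cone, $\Xi$ is of class $C^2$, $\Xi(\by)=0$ and $\Xi'(\by)$ is onto. Each $\lambda\in\cN_K(\by)$ is then of the form $\nabla\Xi(\by)\nu_\lambda$ for a unique $\nu_\lambda$ in the polar of $D$, and $\nu_\lambda$ depends linearly on $\lambda$. We include the short proof of the following known fact.

\begin{lemma}\label{lem-red}
If $K$ is $C^2$-cone reducible at $\by$, then {\rm(P)} holds, and both sides of its equality are equal to $\ip{\nu_\lambda}{\Xi''(\by)(h,h)}$.
\end{lemma}
\begin{proof}
Choose $p$ with $\Xi'(\by)p=-\Xi''(\by)(h,h)$. Then $\Xi(\by+th+\frac12t^2p)=t\,\Xi'(\by)h+o(t^2)$ and $\Xi'(\by)h\in D$. Since $\Xi'(\by)$ is onto, $p\in\cT_K^{i,2}(\by,h)$. Moreover, $-\ip{\lambda}{p}=\ip{\nu_\lambda}{\Xi''(\by)(h,h)}$. On the other hand, if $\by+th'\in K$ with $t\downarrow0$ and $h'\to h$, then
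\[
 0\ge\ip{\nu_\lambda}{\Xi(\by+th')}=t\ip{\lambda}{h'}+\tfrac12t^2\ip{\nu_\lambda}{\Xi''(\by)(h,h)}+o(t^2).
\]
Hence $\mathrm{d}^2\delta_K(\by|\lambda)(h)\ge-\ip{\lambda}{p}\ge-\sigma(\lambda,\cT^{i,2}_K(\by,h))$.
\end{proof}

\subsection{Multiplier sets and critical cones}\label{sec2.2}

After a translation, {\bf we assume from now on that $\bx=0$ and $\by=0$}. Put
\[
 A:=g'(\bx),\qquad q(u):=\tfrac12g''(\bx)(u,u),\qquad r(x):=\dist(g(x),K).
\]
Then $\nabla q(d)\lambda=\nabla^2\ip{\lambda}{g}(\bx)d$. As $t\downarrow0$ and $u\to d$,
\begin{equation}\label{taylor}
 g(tu)=tAu+t^2q(d)+o(t^2),\qquad\nabla g(tu)=A^*+t\nabla q(d)+o(t).
\end{equation}
The letter $v$, with or without a bar, always denotes an element of $A^*\cN_K(\by)$. Its multiplier set and its linearized critical cone are
\[
 \cM(v):=\{\lambda\in\cN_K(\by)\mid A^*\lambda=v\},\qquad
 \cC(v):=\{u\in\X\mid Au\in\cT_K(\by),\ \ip{v}{u}=0\}.
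\]
Thus $\cM(v)\neq\emptyset$ and $\cC(0)$ is the linearized cone. The elements of $\cM(0)$ are the abnormal multipliers, and Robinson's constraint qualification says that $\cM(0)=\{0\}$.

For $\lambda\in\cM(v)$ and $u\in\X$, set
\[
 \theta_\lambda(u):=\tfrac12\mathrm{d}^2\delta_K(\by|\lambda)(Au),\qquad
 \cP(u):=\{p\in\Y\mid\dist(tAu+t^2p,K)=o(t^2)\}.
\]
The function $\theta_\lambda$ is nonnegative, lower semicontinuous, positively homogeneous of degree two, and equal to $+\infty$ outside $\cC(v)$. By (P),
\begin{equation}\label{theta}
 \theta_\lambda(u)=\inf_{p\in\cP(u)}-\ip{\lambda}{p}<\infty\qquad\forall u\in\cC(v).
\end{equation}
The graph of $\cP$ is convex because $K$ is convex, so $\theta_\lambda$ is convex. Define
\begin{align}
 \varphi_v(d)&:=\sup_{\lambda\in\cM(v)}\big\{\ip{\lambda}{q(d)}+\theta_\lambda(d)\big\},\nonumber\\
 \cM(v;d)&:=\big\{\lambda\in\cM(v)\mid\ip{\lambda}{q(d)}+\theta_\lambda(d)=\varphi_v(d)<\infty\big\},\nonumber\\
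 \cD_v(d)&:=\bigcup_{\lambda\in\cM(v;d)}\big(\nabla^2\ip{\lambda}{g}(\bx)d+\partial\theta_\lambda(d)\big).\label{Dv}
\end{align}
The function $\varphi_v:\X\to(-\infty,+\infty]$ is lower semicontinuous, $\varphi_v(0)=0$, and $\dom\varphi_v\subseteq\cC(v)$. Since $\cM(0)$ is a cone, $\varphi_0$ is the indicator function of
\[
 \cL:=\{d\in\cC(0)\mid\ip{\mu}{q(d)}+\theta_\mu(d)\le0\ \ \forall\mu\in\cM(0)\}.
\]
If a function $\theta$ is positively homogeneous of degree two and $\xi\in\partial\theta(d)$, then $\ip{\xi}{d}=2\theta(d)$. Consequently,
\begin{equation}\label{euler}
 \ip{w}{d}=2\varphi_v(d)\qquad\forall w\in\cD_v(d).
\end{equation}

When $K$ is $C^2$-cone reducible at $\by$, put $\cH_\lambda:=\nabla^2\ip{\nu_\lambda}{\Xi\circ g}(\bx)$, which is linear in $\lambda$. By Lemma \ref{lem-red}, for $d\in\cC(v)$ we then have
\begin{equation}\label{Dred}
 \cM(v;d)=\operatorname*{argmax}_{\lambda\in\cM(v)}\ip{d}{\cH_\lambda d},\qquad
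 \cD_v(d)=\{\cH_\lambda d\mid\lambda\in\cM(v;d)\}+\cN_{\cC(v)}(d).
\end{equation}

\subsection{Estimates that need no constraint qualification}

For $t>0$ let
\[
 f^v_t(u):=\delta_\Gamma(tu)-\ip{v}{u}/t .
\]
This is one half of the second-order difference quotient of $\delta_\Gamma$ at $\bx$ for $v$.

\begin{lemma}\label{lem-liminf}
Let $t_k\downarrow0$ and $u_k\to d$.
\begin{itemize}
\item[\rm(a)] If $b_k\to b$ and $t_kAu_k+t_k^2b_k\in K$, then $\liminf_k(-\ip{v}{u_k}/t_k)\ge\ip{\lambda}{b}+\theta_\lambda(d)$ for all $\lambda\in\cM(v)$.
\item[\rm(b)] If $r(t_ku_k)=o(t_k^2)$, then $\liminf_k(-\ip{v}{u_k}/t_k)\ge\varphi_v(d)$ and $d\in\cL$.
\end{itemize}
In particular, $\liminf_kf^v_{t_k}(u_k)\ge\varphi_v(d)$ always holds, and $\cT_\Gamma(\bx)\subseteq\cL$.
\end{lemma}
\begin{proof}
With $h_k:=Au_k+t_kb_k$ we have $h_k\to Ad$, $t_kh_k\in K$ and $-\ip{v}{u_k}/t_k=\ip{\lambda}{b_k}-\ip{\lambda}{h_k}/t_k$. This gives (a). In (b), \eqref{taylor} shows that $\Pi_K(g(t_ku_k))=t_kAu_k+t_k^2b_k$ with $b_k\to q(d)$. Apply (a) to $v$ and to $0$.
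\end{proof}

The next lemma is a version of the approximate duality used under MSCQ in \cite{HMS20} and \cite[Proposition 3.2]{GM19}.

\begin{lemma}\label{lem-dual}
Let $\varphi_v(d)<\infty$ and $\eta>0$. Then there is $z\in\X$ such that $-\ip{v}{z}\le\varphi_v(d)+\eta$ and
\begin{equation}\label{almost}
 r(td+t^2z)\le\eta t^2\quad\text{for all small }t>0.
\end{equation}
\end{lemma}
\begin{proof}
Since $d\in\cC(v)$, the convex set $\cP(d)$ is nonempty. Let $p\in\cP(d)$, and take $y_t\in K$ with $y_t=tAd+t^2p+o(t^2)$. For $y\in K$ and $s\ge0$, the points $(1-st^2)y_t+st^2y$ lie in $K$ for small $t$, so $p+sy\in\cP(d)$. Hence $\sigma(\lambda,\cP(d))=+\infty$ unless $\lambda\in\cN_K(\by)$.

Consider the convex function $\psi(b):=\inf\{-\ip{v}{z}\mid Az+b\in\cP(d)\}$. Its conjugate is
\[
 \psi^*(\lambda)=\sigma(\lambda,\cP(d))+\sup_z\ip{v-A^*\lambda}{z}.
\]
By \eqref{theta}, this equals $-\theta_\lambda(d)$ on $\cM(v)$ and $+\infty$ elsewhere. So $\psi^*$ is proper, and the biconjugation theorem gives $\liminf_{b\to q(d)}\psi(b)=\psi^{**}(q(d))=\varphi_v(d)$. We can thus choose $b$ and $z$ with $\|b-q(d)\|<\eta$, $Az+b\in\cP(d)$ and $-\ip{v}{z}\le\varphi_v(d)+\eta$. Now \eqref{almost} follows from $g(td+t^2z)=tAd+t^2(Az+q(d))+o(t^2)$.
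\end{proof}

\begin{lemma}\label{lem-limit}
Let $t_k\downarrow0$ and $(u_k,w_k,\lambda_k,\alpha_k)\to(d,w,\lambda,\alpha)$ in $\X\times\X\times\Y\times\R$. Suppose that there are $y_k\in K$ with
\[
 y_k=g(t_ku_k)+o(t_k^2),\qquad\lambda_k\in\cN_K(y_k),\qquad\nabla g(t_ku_k)\lambda_k=\alpha_kv+t_kw_k.
\]
Then $\lambda\in\cM(\alpha v)$, and for all $u\in\cC(v)$,
\[
 \limsup_{k\to\infty}\Big(-\frac{\alpha_k}{t_k}\ip{v}{u_k}\Big)+\ip{w-\nabla q(d)\lambda}{u-d}\le\ip{\lambda}{q(d)}+\theta_\lambda(u).
\]
\end{lemma}
\begin{proof}
The first claim holds because $\gph\cN_K$ is closed. By \eqref{taylor}, $A^*\lambda_k=\alpha_kv+t_k\xi_k$ with $\xi_k\to w-\nabla q(d)\lambda$. Let $u\in\cC(v)$ and $p\in\cP(u)$, and take $y_k'\in K$ with $y_k'=t_kAu+t_k^2p+o(t_k^2)$. Since $\ip{v}{u}=0$,
\[
 0\ge t_k^{-2}\ip{\lambda_k}{y_k'-y_k}=-\frac{\alpha_k}{t_k}\ip{v}{u_k}+\ip{\xi_k}{u-u_k}+\ip{\lambda_k}{p-q(d)}+o(1).
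\]
Let $k\to\infty$ and then optimize over $p$. Formula \eqref{theta} applies because $\cC(v)\subseteq\cC(\alpha v)$.
\end{proof}

\section{Graphical derivative of the mapping $\cN_\Gamma$}\label{sec3}

The following error bound takes the place of MSCQ. For a given $\bv$ and $d\in\X$, put
\[
 \bv_d:=\bv\ \text{ if }\ip{\bv}{d}=0,\qquad\bv_d:=0\ \text{ otherwise}.
\]

\begin{definition}
Condition $\WS(v,d)$ holds if there are $\kappa,\varepsilon>0$ with the following property. For every $t\in(0,\varepsilon]$ and every $x\in t\,\B(d,\varepsilon)$ with $r(x)\le\varepsilon t^2$, there is $x'\in\Gamma$ such that
\begin{equation}\label{WS}
 \max\big\{t\|x-x'\|,\ \ip{v}{x-x'}\big\}\le\kappa\,r(x).
\end{equation}
We say that \emph{weighted subregularity} holds at $\bx$ for $\bv$ if $\WS(\bv_d,d)$ holds for every $d\neq0$.
\end{definition}

MSCQ implies $\WS(v,d)$ for all $v$ and $d$: take for $x'$ a nearest point of $\Gamma$. Condition $\WS(v,d)$ implies $\WS(0,d)$, and it implies $\WS(v,d')$ with the same $\kappa$ for all $d'$ near $d$. For $d\ne0$, condition $\WS(0,d)$ is a form of the directional pseudo-subregularity of order two introduced in \cite{Gfrerer14}. Example \ref{ex-weight} shows that this alone does not suffice for our purpose.

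\subsection{Characterization of the graphical derivative of $\cN_\Gamma$}

We first record what the error bound gives: bounded multipliers and good feasible points.

\begin{lemma}\label{lem-WS}
Let $\WS(v,d)$ hold with constants $\kappa$ and $\varepsilon$.
\begin{itemize}
\item[\rm(a)] If $t\in(0,\varepsilon]$, $\|u-d\|<\varepsilon$ and $v+tw\in\hN_\Gamma(tu)$, then $v+tw=\nabla g(tu)\lambda$ for some $\lambda\in\cN_K(g(tu))$ with $\|\lambda\|\le\kappa(1+\|w\|)$.
\item[\rm(b)] If $\varphi_v(d)<\infty$, then there are $u_t\to d$ with $f_t^v(u_t)\to\varphi_v(d)$ as $t\downarrow0$.
\item[\rm(c)] If $d\in\cL$ and $\ip{v}{d}=0$, then $d\in\cl\dom\varphi_v$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $x_0:=tu$. For each $x$ near $x_0$ there is $x'\in\Gamma$ satisfying \eqref{WS}. As $t$ is fixed and $r$ is locally Lipschitz with $r(x_0)=0$, we have $\|x'-x_0\|=O(\|x-x_0\|)$. Therefore
\begin{align*}
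 \ip{v+tw}{x-x_0}&=\ip{v+tw}{x-x'}+\ip{v+tw}{x'-x_0}\\
 &\le\kappa(1+\|w\|)\,r(x)+o(\|x-x_0\|).
\end{align*}
So $v+tw$ is a regular subgradient of $\kappa(1+\|w\|)r$ at $x_0$. By the chain rule \cite[Theorem 10.6 and Example 8.53]{RW98}, every subgradient of $r$ at $x_0$ lies in $\nabla g(x_0)(\cN_K(g(x_0))\cap\B)$.

(b) and (c). In both cases $\ip{v}{d}=0$. Let $\eta\in(0,\varepsilon]$ and let $z$ satisfy \eqref{almost}. For small $t$, apply \eqref{WS} to $x=td+t^2z$ and write $x'=tu_t$. This gives
\begin{equation}\label{restore}
 \|u_t-d\|\le(1+\kappa)\eta,\qquad f^v_t(u_t)\le-\ip{v}{z}+\kappa\eta.
\end{equation}
For (b), take $z$ from Lemma \ref{lem-dual}, so that $f^v_t(u_t)\le\varphi_v(d)+(1+\kappa)\eta$. Let $\eta$ tend to zero slowly enough with $t$, and use Lemma \ref{lem-liminf} for the opposite inequality.

For (c), take $z$ from Lemma \ref{lem-dual} with $0$ in place of $v$. By \eqref{restore} and Lemma \ref{lem-liminf}, any cluster point of $u_t$ lies in $\dom\varphi_v\cap\B(d,(1+\kappa)\eta)$. Since $\eta$ is arbitrarily small, (c) follows.
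\end{proof}

We turn to the lower estimate. As in \cite[Theorem 3.3]{GM19} and in Attouch's theorem \cite[Theorem 12.35]{RW98}, normals are produced by minimizing a perturbed function.

\begin{lemma}\label{lem-prox}
Let $\varphi_v(d)<\infty$, and suppose that $d=0$ or that $\WS(v,d)$ holds. Suppose that for some $w\in\X$ and $c,\rho>0$,
\[
 \varphi_v(u)\ge\varphi_v(d)+\ip{w}{u-d}-c\|u-d\|^2\qquad\forall u\in\B(d,\rho).
\]
Then $(d,w)$ is a derivable tangent at $(\bx,v)$.
\end{lemma}
\begin{proof}
There are $u_t\to d$ with $f^v_t(u_t)\to\varphi_v(d)$. This is Lemma \ref{lem-WS}(b), and for $d=0$ one can take $u_t=0$. For small $t$, let $\widehat u_t$ minimize $f^v_t(u)-\ip{w}{u-d}+(c+1)\|u-d\|^2$ over $\B(d,\rho)$. Comparison with $u_t$ and Lemma \ref{lem-liminf} show that every cluster point $u$ of $\widehat u_t$ satisfies
\[
 \varphi_v(u)-\ip{w}{u-d}+(c+1)\|u-d\|^2\le\varphi_v(d).
\]
This forces $u=d$, so $\widehat u_t\to d$. For small $t$, Fermat's rule now gives
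\[
 v+t\big[w-2(c+1)(\widehat u_t-d)\big]\in\hN_\Gamma(t\widehat u_t).\qedhere
\]
\end{proof}

\begin{proposition}\label{lower}
If $\WS(v,d)$ holds and $w\in\cD_v(d)$, then $(d,w)$ is a derivable tangent at $(\bx,v)$.
\end{proposition}
\begin{proof}
Write $w=\nabla q(d)\lambda+\xi$ with $\lambda\in\cM(v;d)$ and $\xi\in\partial\theta_\lambda(d)$. For all $u$,
\[
 \varphi_v(u)\ge\ip{\lambda}{q(u)}+\theta_\lambda(u)\ge\varphi_v(d)+\ip{w}{u-d}+\ip{\lambda}{q(u-d)}.
\]
Hence Lemma \ref{lem-prox} applies.
\end{proof}

The matching upper estimate rests on the multiplier bound.

\begin{proposition}\label{upper}
{\rm(a)} If $\WS(v,d)$ holds with constant $\kappa$, then $D\cN_\Gamma(\bx|v)(d)\subseteq\cD_v(d)$. For $w\in D\cN_\Gamma(\bx|v)(d)$, the multiplier in \eqref{Dv} can be chosen with $\|\lambda\|\le\kappa(1+\|w\|)$.

\noindent{\rm(b)} Let $\WS(0,d)$ hold. If $t_k\downarrow0$, $u_k\to d$, $w_k\to w$ and $w_k\in\hN_\Gamma(t_ku_k)$, then $\ip{w}{d}=0$.
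\end{proposition}
\begin{proof}
(a) Let $v+t_kw_k\in\hN_\Gamma(t_ku_k)$ with $t_k\downarrow0$ and $(u_k,w_k)\to(d,w)$. Along a subsequence, the multipliers given by Lemma \ref{lem-WS}(a) converge to some $\lambda$ with $\|\lambda\|\le\kappa(1+\|w\|)$. Lemma \ref{lem-limit} with $\alpha_k=1$, combined with Lemma \ref{lem-liminf}(b), yields $\lambda\in\cM(v)$ and
\[
 \varphi_v(d)+\ip{w-\nabla q(d)\lambda}{u-d}\le\ip{\lambda}{q(d)}+\theta_\lambda(u)\qquad\forall u\in\cC(v).
\]
The choice $u=0$ gives $\varphi_v(d)<\infty$, so $d\in\cC(v)$. The choice $u=d$ then gives $\lambda\in\cM(v;d)$. The inequality now says that $w-\nabla q(d)\lambda\in\partial\theta_\lambda(d)$.

(b) Since $t_kw_k\in\hN_\Gamma(t_ku_k)$, we have $w\in D\cN_\Gamma(\bx|0)(d)\subseteq\cD_0(d)$. Apply \eqref{euler} and recall that $\varphi_0=\delta_\cL$.
\end{proof}

These estimates do not settle the direction $d=0$, because $\WS(v,0)$ implies MSCQ (fix $t=\varepsilon$). In fact $\cD_{\bv}(0)$ can be too small, as Example \ref{ex-cone} shows. The correct value involves the critical cone $\cC_\Gamma=\cT_\Gamma(\bx)\cap\bv^\perp$.

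\begin{lemma}\label{lem-crit}
Let weighted subregularity hold at $\bx$ for $\bv$.
\begin{itemize}
\item[\rm(a)] $\cT_\Gamma(\bx)=\cL$ and $\cC_\Gamma=\cl\dom\varphi_{\bv}$.
\item[\rm(b)] If $w\in\cN_{\cC_\Gamma}(d)$, then there are $s_j\downarrow0$ and $(u_j,w_j)\to(d,w)$ such that each $(u_j,w_j/s_j)$ is a derivable tangent at $(\bx,\bv)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Condition $\WS(0,d)$ holds for all $d\ne0$. So Lemma \ref{lem-WS}(b) with $v=0$ gives $\cL\subseteq\cT_\Gamma(\bx)$, and Lemma \ref{lem-liminf} gives the reverse inclusion. With $v=\bv$, parts (b) and (c) of Lemma \ref{lem-WS} give $\dom\varphi_{\bv}\subseteq\cC_\Gamma\subseteq\cl\dom\varphi_{\bv}$.

(b) Limiting normals are limits of proximal normals at nearby points \cite[Exercise 6.18]{RW98}. By a diagonal argument, we may therefore assume that $\ip{w}{u-d}\le c\|u-d\|^2$ for all $u\in\cC_\Gamma$ and some $c>0$. For $s>0$, let $u_s$ minimize
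\[
 s\varphi_{\bv}(u)-\ip{w}{u-d}+(c+1)\|u-d\|^2\quad\text{over }u\in\B(d,1).
\]
Since $d\in\cl\dom\varphi_{\bv}$, the upper limit of the minimal value as $s\downarrow0$ is at most zero. Since $\dom\varphi_{\bv}\subseteq\cC_\Gamma$, the minimal value is at least $s\min_{\B(d,1)}\varphi_{\bv}+\|u_s-d\|^2$. Hence $u_s\to d$, and $w_s:=w-2(c+1)(u_s-d)\to w$. For small $s$ and all $u$ near $u_s$, minimality gives
\[
 s\varphi_{\bv}(u)\ge s\varphi_{\bv}(u_s)+\ip{w_s}{u-u_s}-(c+1)\|u-u_s\|^2 .
\]
As $\ip{\bv}{u_s}=0$, either $u_s=0$ or $\WS(\bv,u_s)$ holds. By Lemma \ref{lem-prox}, $(u_s,w_s/s)$ is a derivable tangent.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $K$ satisfy {\rm(P)} and let $\bv\in\nabla g(\bx)\cN_K(g(\bx))$.
\begin{itemize}
\item[\rm(a)] If $d\neq0$ and $\WS(\bv_d,d)$ holds, then
\begin{equation}\label{main1}
 D\cN_\Gamma(\bx|\bv)(d)=\bigcup_{\lambda\in\cM(\bv;d)}\big(\nabla^2\ip{\lambda}{g}(\bx)d+\partial\theta_\lambda(d)\big).
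\end{equation}
\item[\rm(b)] If weighted subregularity holds at $\bx$ for $\bv$, then $\cN_\Gamma$ is proto-differentiable at $\bx$ for $\bv$, formula \eqref{main1} holds for all $d\ne0$, and
\begin{equation}\label{main2}
 D\cN_\Gamma(\bx|\bv)(0)=\cN_{\cC_\Gamma}(0)\quad\text{with}\quad\cC_\Gamma=\cL\cap\bv^\perp .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(a) If $\ip{\bv}{d}=0$, combine Propositions \ref{lower} and \ref{upper}(a). If $\ip{\bv}{d}\ne0$, the right side is empty because $d\notin\cC(\bv)$, and the left side is empty by Proposition \ref{upper}(b).

(b) Tangents $(d,w)$ with $d\ne0$ are derivable by (a) and Proposition \ref{lower}. Let $w\in\cN_{\cC_\Gamma}(0)$. By Lemma \ref{lem-crit}(b), $(0,w)$ is the limit of the derivable tangents $(s_ju_j,w_j)$, so it is derivable too. In view of Lemma \ref{lem-crit}(a), it remains to prove the inclusion ``$\subseteq$'' in \eqref{main2}.

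Let $\bv+t_kw_k\in\hN_\Gamma(x_k)$ with $t_k\downarrow0$, $w_k\to w$ and $x_k/t_k\to0$. Suppose first that $x_k=0$ infinitely often. For these $k$ and all $u\in\cC_\Gamma$ we have $\ip{w_k}{u}\le0$. Hence $w\in\hN_{\cC_\Gamma}(0)$.

Otherwise we may assume that $x_k=s_ku_k$ with $s_k\downarrow0$, $s_k/t_k\to0$, $\|u_k\|=1$ and $u_k\to u$. Proposition \ref{upper}(b) gives $\ip{\bv}{u}=0$. Thus $u\in\cC_\Gamma$, and $\WS(\bv,u)$ holds with some constant $\kappa$. Lemma \ref{lem-WS}(a), applied with $t=s_k$, provides $\lambda_k\in\cN_K(g(x_k))$ with
\[
 \nabla g(x_k)\lambda_k=\bv+t_kw_k,\qquad\|\lambda_k\|\le\kappa\big(1+t_k\|w_k\|/s_k\big).
\]
Let $u'\in\dom\varphi_{\bv}$. By Lemma \ref{lem-WS}(b), or trivially if $u'=0$, there are $u_k'\to u'$ with $f^{\bv}_{s_k}(u_k')\to\varphi_{\bv}(u')$. In particular $\ip{\lambda_k}{g(s_ku_k')-g(x_k)}\le0$ for large $k$. If $c$ is a Lipschitz constant of $g'$ near $\bx$, it follows that
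\[
 \ip{\bv+t_kw_k}{s_k(u_k'-u_k)}\le c\|\lambda_k\|s_k^2\|u_k'-u_k\|^2 .
\]
Dividing by $s_kt_k$, we obtain
\[
 \ip{w_k}{u_k'-u_k}+\frac{s_k}{t_k}\big[f^{\bv}_{s_k}(u_k)-f^{\bv}_{s_k}(u_k')\big]
 \le c\kappa\Big(\frac{s_k}{t_k}+\|w_k\|\Big)\|u_k'-u_k\|^2 .
\]
The term in square brackets is bounded below by Lemma \ref{lem-liminf}. In the limit,
\[
 \ip{w}{u'-u}\le c\kappa\|w\|\,\|u'-u\|^2 .
\]
The constants do not depend on $u'$, so by Lemma \ref{lem-crit}(a) this holds for all $u'\in\cC_\Gamma$. Therefore $w\in\hN_{\cC_\Gamma}(u)$. Since $\cC_\Gamma$ is a cone, $w\in\hN_{\cC_\Gamma}(su)$ for all $s>0$, and so $w\in\cN_{\cC_\Gamma}(0)$.
\end{proof}

For reducible sets, \eqref{main1} and \eqref{main2} merge into one formula.

\begin{corollary}\label{cor-red}
Let $K$ be $C^2$-cone reducible at $g(\bx)$, and let weighted subregularity hold at $\bx$ for $\bv$. Then \eqref{formula} holds for every $d\in\X$.
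\end{corollary}
\begin{proof}
For $d=0$ this is \eqref{main2}, since $\cM(\bv;0)=\cM(\bv)\ne\emptyset$. Let $d\neq0$. If $\cM(\bv;d)=\emptyset$, both sides are empty. Otherwise $d\in\cC_\Gamma\subseteq\cC(\bv)$, so $\cN_{\cC(\bv)}(d)\subseteq\cN_{\cC_\Gamma}(d)$. Together with \eqref{Dred} and \eqref{main1}, this gives ``$\subseteq$'' in \eqref{formula}.

Conversely, let $\lambda\in\cM(\bv;d)$ and $w\in\cN_{\cC_\Gamma}(d)$. Take $s_j,u_j,w_j$ from Lemma \ref{lem-crit}(b). For large $j$, $\WS(\bv,u_j)$ holds with a common constant $\kappa$. By Proposition \ref{upper}(a) and \eqref{Dred}, there are $\lambda_j\in\cM(\bv)$ with
\[
 w_j\in\cH_{s_j\lambda_j}u_j+\cN_{\cC(\bv)}(u_j),\qquad\|s_j\lambda_j\|\le\kappa(s_j+\|w_j\|).
\]
A cluster point $\mu$ of $s_j\lambda_j$ lies in $\cM(0)$ and satisfies $w\in\cH_\mu d+\cN_{\cC(\bv)}(d)$. Normals to a cone at $d$ are orthogonal to $d$, so $\ip{d}{\cH_\mu d}=0$. Hence $\lambda+\mu\in\cM(\bv;d)$, and
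\[
 \cH_\lambda d+w\in\cH_{\lambda+\mu}d+\cN_{\cC(\bv)}(d)\subseteq\cD_{\bv}(d).\qedhere
\]
\end{proof}

\begin{remark}
{\bf(a)} Under MSCQ, Corollary \ref{cor-red} is the formula of \cite{GM19} for constraints without parameters. Under the SRCQ the multiplier is unique, and the description of $\cN_{\cC_\Gamma}$ in \cite[Remark 2.4]{LSP} turns \eqref{formula} into the formula of \cite[Theorem 3.1]{LSP}.

\noindent{\bf(b)} Propositions \ref{lower} and \ref{upper}(a) use (P) only for $\lambda\in\cM(v)$, and under MSCQ they apply to every $d$. So they also cover the setting of \cite[Section 9]{MMS21}.

\noindent{\bf(c)} By Lemmas \ref{lem-liminf} and \ref{lem-WS}(b), weighted subregularity also makes $\delta_\Gamma$ twice epi-differentiable at $\bx$ for $\bv$, with second subderivative $2\varphi_{\bv}$.
\end{remark}

The term $\ip{v}{x-x'}$ cannot be dropped from \eqref{WS}, even for polyhedral $K$.

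\begin{example}\label{ex-weight}
Let $K=\R_-^2$, $g(x)=(x_2-x_1^2,\,x_1x_2)$, $\bv=(0,1)$ and $d=(1,0)$. In the half-plane $x_1>0$, the set $\Gamma$ is given by $x_2\le0$. The choice $x'=(x_1,\min\{x_2,0\})$ shows that $\WS(0,d)$ holds. However, $D\cN_\Gamma(0|\bv)(d)=\{0\}\times\R$, whereas $\cD_{\bv}(d)=\{-2\}\times\R$.
\end{example}

\subsection{Conditions for weighted subregularity}

We now give a criterion that involves only $K$, $g(\bx)$, $g'(\bx)$ and $g''(\bx)$.

\begin{definition}
Let $\ip{v}{d}=0$. The \emph{second-order qualification} $\SQ(v,d)$ holds if either $d\notin\cL$ or
\begin{equation}\label{SQ}
 \mu\in\cM(0),\quad0\in\nabla^2\ip{\mu}{g}(\bx)d+\partial(\theta_\mu+\delta_{\cC(v)})(d)\quad\Longrightarrow\quad\mu=0.
\end{equation}
\end{definition}

For reducible $K$, the inclusion in \eqref{SQ} reads $0\in\cH_\mu d+\cN_{\cC(v)}(d)$. Robinson's constraint qualification makes \eqref{SQ} trivially true. For $K=\{0\}$ and $d\in\cL$, it says that $A\X+g''(\bx)(d,\ker A)=\Y$, which is the classical $2$-regularity in the direction $d$ \cite{Avakov85}. An extension of $2$-regularity to convex sets is given in \cite{AAI08}. Unlike that notion, \eqref{SQ} depends on the normal $v$.

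Condition \eqref{SQ} has a geometric form in terms of the closed convex set
\[
 \cE(v):=\{(u,b)\in\cC(v)\times\Y\mid\ip{\mu}{b}+\theta_\mu(u)\le0\ \ \forall\mu\in\cM(0)\},
\]
which does not depend on $q$.

\begin{lemma}\label{lem-E}
For $d\in\X$ and $\mu\in\Y$, the inclusion
\begin{equation}\label{bad}
 (-\nabla q(d)\mu,\mu)\in\cN_{\cE(v)}(d,q(d))
\end{equation}
holds if and only if $d\in\cL\cap v^\perp$ and $\mu$ satisfies the premises of \eqref{SQ}. If it holds for $(d,\mu)$, then it holds for $(sd,\tau\mu)$ for all $s,\tau>0$.
\end{lemma}
\begin{proof}
Note that $(d,q(d))\in\cE(v)$ if and only if $d\in\cL\cap v^\perp$. Assume this, and put $\xi:=-\nabla q(d)\mu$.

Suppose that \eqref{bad} holds. The set $\cE(v)$ is stable under adding elements of $\{0\}\times(A\X+\cT_K(\by))$, so $\mu\in\cM(0)$. By \eqref{theta}, $(u,p)\in\cE(v)$ whenever $u\in\cC(v)$ and $p\in\cP(u)$. Hence, for all $u\in\cC(v)$,
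\[
 \ip{\xi}{u-d}\le\ip{\mu}{q(d)}+\theta_\mu(u)\le\theta_\mu(u)-\theta_\mu(d).
\]
That is, $\xi\in\partial(\theta_\mu+\delta_{\cC(v)})(d)$.

Conversely, let $\mu\in\cM(0)$ and $\xi\in\partial(\theta_\mu+\delta_{\cC(v)})(d)$. Homogeneity gives $2\theta_\mu(d)=\ip{\xi}{d}=-2\ip{\mu}{q(d)}$. Thus, for $(u,b)\in\cE(v)$,
\[
 \ip{\xi}{u-d}+\ip{\mu}{b-q(d)}\le\theta_\mu(u)+\ip{\mu}{b}\le0 .
\]
The last assertion follows from the equivalence, since $\theta_{\tau\mu}(su)=\tau s^2\theta_\mu(u)$.
\end{proof}

\begin{proposition}\label{SQWS}
If $\ip{v}{d}=0$ and $\SQ(v,d)$ holds, then $\WS(v,d)$ holds.
\end{proposition}
\begin{proof}
Suppose that $\WS(v,d)$ fails. Then there are $t_k\in(0,k^{-2}]$ and $x_k^0\in t_k\B(d,k^{-2})$ such that $r_k:=r(x_k^0)\le t_k^2/k^2$ and
\[
 \rho_k(x_k^0-x')>kr_k\quad\forall x'\in\Gamma,\qquad\text{where }\rho_k(z):=\max\{t_k\|z\|,\ip{v}{z}\}.
\]
Let $x_k=t_ku_k$ minimize the coercive function $r(x)+\rho_k(x_k^0-x)/k$. Comparison with $x_k^0$ gives $r(x_k)\le r_k$ and $\rho_k(x_k^0-x_k)\le kr_k$. Therefore $x_k\notin\Gamma$ and $\|x_k-x_k^0\|\le t_k/k$, so $u_k\to d$. By Lemma \ref{lem-liminf}(b), $d\in\cL$ and the numbers $-\ip{v}{u_k}/t_k$ are bounded below.

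Put $y_k:=\Pi_K(g(x_k))$ and $\mu_k:=(g(x_k)-y_k)/r(x_k)\in\cN_K(y_k)$. We may assume that $\mu_k\to\mu$ with $\|\mu\|=1$. The function $r$ is differentiable at $x_k$ with gradient $\nabla g(x_k)\mu_k$, and all subgradients of $\rho_k$ lie in $t_k\B+[0,1]v$. Fermat's rule gives
\[
 \nabla g(x_k)\mu_k=\alpha_kv+t_kw_k\quad\text{with }0\le\alpha_k\le1/k\text{ and }\|w_k\|\le1/k .
\]
Apply Lemma \ref{lem-limit}. The upper limit appearing there is nonnegative. So $\mu\in\cM(0)$ and, for all $u\in\cC(v)$,
\[
 \ip{-\nabla q(d)\mu}{u-d}\le\ip{\mu}{q(d)}+\theta_\mu(u)\le\theta_\mu(u)-\theta_\mu(d),
\]
where the last step uses $d\in\cL$. Since $d\in\cC(v)$ and $\mu\neq0$, this contradicts \eqref{SQ}.
\end{proof}

The next theorem shows that this criterion cannot be weakened. Let $\mathcal{J}$ be the set of $C^2$ mappings $\widetilde g:\X\to\Y$ whose value, first derivative and second derivative at $\bx$ agree with those of $g$. Write $\widetilde\Gamma:=\widetilde g^{-1}(K)$. The set $\cD_{\bv}(d)$ and the condition $\SQ(\bv_d,d)$ are the same for all $\widetilde g\in\mathcal{J}$.

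\begin{theorem}\label{sharp}
Let $K$ satisfy {\rm(P)}, let $\bv\in\nabla g(\bx)\cN_K(g(\bx))$, and let $d\ne0$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $\SQ(\bv_d,d)$ holds;
\item[\rm(b)] $\WS(\bv_d,d)$ holds for every $\widetilde g\in\mathcal{J}$;
\item[\rm(c)] $D\cN_{\widetilde\Gamma}(\bx|\bv)(d)=\cD_{\bv}(d)$ for every $\widetilde g\in\mathcal{J}$;
\item[\rm(d)] $D\cN_{\widetilde\Gamma}(\bx|\bv)(d)\ne\X$ for every $\widetilde g\in\mathcal{J}$.
\end{itemize}
\end{theorem}
\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) follow from Proposition \ref{SQWS}, Theorem \ref{main}(a) and \eqref{euler}, respectively. Suppose that (a) fails, and put $v:=\bv_d$. By Lemma \ref{lem-E}, $d\in\cL$ and \eqref{bad} holds for some $\mu\ne0$. Let $\xi:=-\nabla q(d)\mu$ and $a:=(d+\xi,\,q(d)+\mu)$. Then $\Pi_{\cE(v)}(a)=(d,q(d))$.

\medskip\noindent{\bf Step 1.} We construct $t_k\downarrow0$, positive numbers $\alpha_k\to0$, points $x_k$ with $x_k/t_k\to d$, and $y_k\in K$, $\mu_k\in\cN_K(y_k)$ such that
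\begin{equation}\label{seq}
 \mu_k\to\mu,\qquad y_k=g(x_k)+o(t_k^2),\qquad\nabla g(x_k)\mu_k=\alpha_kv+o(t_k).
\end{equation}
By Lemma \ref{lem-dual} for the normal $0$, there is $z_k$ satisfying \eqref{almost} with $\eta=1/k$. Put $\alpha_k:=1/(k(1+\|z_k\|))$. Choose $t_k\downarrow0$ with $t_k\le\alpha_k/k$ and $r(t_kd+t_k^2z_k)\le t_k^2/k$. Let $u_k^0:=d+t_kz_k$ and write $\Pi_K(g(t_ku_k^0))=t_kAu_k^0+t_k^2b_k^0$. Then $(u_k^0,b_k^0)\to(d,q(d))$. Let $(u_k,b_k)$ minimize
\[
 J_k(u,b):=-\frac{\alpha_k}{t_k}\ip{v}{u}+\frac12\|(u,b)-a\|^2\quad\text{subject to}\quad t_kAu+t_k^2b\in K .
\]
Since $\alpha_k\ip{v}{u_k^0}/t_k=\alpha_k\ip{v}{z_k}\to0$, comparison with $(u_k^0,b_k^0)$ gives
\[
 \limsup_kJ_k(u_k,b_k)\le\tfrac12\|(\xi,\mu)\|^2 .
\]
For a fixed $\lambda\in\cM(v)$, feasibility implies $-\ip{v}{u_k}/t_k\ge\ip{\lambda}{b_k}$. It follows that $(u_k,b_k)$ is bounded, and that the first term of $J_k(u_k,b_k)$ is bounded and has a nonnegative lower limit. In particular, $\ip{v}{u_k}=O(t_k/\alpha_k)\to0$.

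By Lemma \ref{lem-liminf}(a) for the normal $0$, every cluster point of $(u_k,b_k)$ therefore lies in $\cE(v)$. Its distance to $a$ is at most $\|(\xi,\mu)\|=\dist(a,\cE(v))$. Hence $(u_k,b_k)\to(d,q(d))$.

Put $x_k:=t_ku_k$ and $y_k:=t_kAu_k+t_k^2b_k$. The linear map in the constraint is onto, so there is $\mu_k\in\cN_K(y_k)$ with
\[
 \mu_k=\mu+q(d)-b_k,\qquad A^*\mu_k=\alpha_kv+t_k(\xi+d-u_k).
\]
Together with \eqref{taylor}, these optimality conditions give \eqref{seq}.

\medskip\noindent{\bf Step 2.} We modify $g$ near the points $x_k$. Pass to a subsequence with $0<\|x_{k+1}\|<\|x_k\|/3$, so that the balls $\B(x_k,\|x_k\|/2)$ are disjoint. Put $\beta_k:=\alpha_k$ if $v=\bv$, and $\beta_k:=t_k^2$ otherwise. Since $\beta_k\to0$, we can choose a sequence $w_k$ with $\beta_kw_k\to0$ that has every point of $\X$ as a cluster point. By \eqref{seq},
\[
 e_k:=y_k-g(x_k)=o(t_k^2),\qquad\zeta_k:=\beta_k(\bv+t_kw_k)-\nabla g(x_k)\mu_k=o(t_k).
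\]
Let $\chi$ be a smooth function on $\X$ that equals $1$ near the origin and has support in the interior of $\frac12\B$. Define
\[
 \widetilde g(x):=g(x)+\sum_k\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\Big(e_k+\ip{\zeta_k}{x-x_k}\frac{\mu_k}{\|\mu_k\|^2}\Big).
\]
Since $\|x_k\|/t_k\to\|d\|>0$, the $j$th derivative of the $k$th summand is uniformly $o(\|x_k\|^{2-j})$ for $j=0,1,2$. Hence $\widetilde g\in\mathcal{J}$. Moreover, $\widetilde g(x_k)=y_k$ and $\nabla\widetilde g(x_k)\mu_k=\beta_k(\bv+t_kw_k)$. By \eqref{easy}, $\bv+t_kw_k\in\hN_{\widetilde\Gamma}(x_k)$. Thus $D\cN_{\widetilde\Gamma}(\bx|\bv)(d)=\X$, and (d) fails.
\end{proof}

Finally, we show that the criterion fails only for exceptional second derivatives. A genericity result in a similar spirit, for a different condition and polyhedral cones, is due to Arutyunov \cite{Arutyunov98}. Let $\mathbb{Q}$ be the finite dimensional space of homogeneous quadratic mappings from $\X$ to $\Y$.

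\begin{theorem}\label{generic}
Let $K$ satisfy {\rm(P)} at $\by$, let $A:\X\to\Y$ be any linear map, and let $\bv\in A^*\cN_K(\by)$. There is a closed set $\mathcal{Z}\subseteq\mathbb{Q}$ of Lebesgue measure zero with the following property. If $g$ is any $C^2$ mapping with
\[
 g(\bx)=\by,\qquad g'(\bx)=A,\qquad q=\tfrac12g''(\bx)(\cdot,\cdot)\notin\mathcal{Z},
\]
then weighted subregularity holds at $\bx$ for $\bv$, and so do all conclusions of Theorem \ref{main}(b). If $\cC(0)$ is polyhedral, then $\mathcal{Z}$ can be chosen independently of $\bv$.
\end{theorem}
\begin{proof}
Let $n,m,N$ be the dimensions of $\X,\Y,\mathbb{Q}$. For a given $v$, put
\[
 W_v:=\{(q,d,\mu)\in\mathbb{Q}\times\X\times\Y\mid d\ne0,\ \mu\ne0,\ \eqref{bad}\text{ holds}\},
\]
and let $\mathcal{Z}_v$ be the projection of $W_v$ onto $\mathbb{Q}$. Set $\mathcal{Z}:=\mathcal{Z}_0\cup\mathcal{Z}_{\bv}$. By Lemma \ref{lem-E} and Proposition \ref{SQWS}, weighted subregularity holds whenever $q\notin\mathcal{Z}$. By the last assertion of Lemma \ref{lem-E}, we may take $\|d\|=\|\mu\|=1$ in the definition of $\mathcal{Z}_v$. Since $\gph\cN_{\cE(v)}$ is closed, so is $\mathcal{Z}_v$.

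To see that $\mathcal{Z}_v$ is a null set, consider for $d\ne0$ and $\mu\ne0$ the linear map
\[
 R_{d,\mu}:\mathbb{Q}\to\Y\times\X,\qquad R_{d,\mu}\,q:=(q(d),-\nabla q(d)\mu).
\]
Its range lies in the hyperplane $\{(b,\xi)\mid2\ip{\mu}{b}+\ip{\xi}{d}=0\}$. Conversely, for $(b,\xi)$ in this hyperplane, the vector $e:=-\xi-2\ip{\mu}{b}d/\|d\|^2$ is orthogonal to $d$, and $(b,\xi)$ is the image of
\[
 q(x)=\frac{\ip{d}{x}^2}{\|d\|^4}\,b+\frac{\ip{d}{x}\ip{e}{x}}{\|d\|^2\|\mu\|^2}\,\mu .
\]
So $R_{d,\mu}$ has constant rank $n+m-1$. Hence its pseudoinverse $R^\dagger_{d,\mu}$ is smooth in $(d,\mu)$. Locally in $(d,\mu)$, there is also a smooth family of isomorphisms $B_{d,\mu}:\R^{N-n-m+1}\to\ker R_{d,\mu}$.

Let $(q,d,\mu)\in W_v$, $(b,\xi):=R_{d,\mu}q$ and $a:=(d+\xi,b+\mu)$. By \eqref{bad},
\[
 (d,b)=\Pi_{\cE(v)}(a),\qquad(\xi,\mu)=a-\Pi_{\cE(v)}(a),\qquad q=R^\dagger_{d,\mu}(b,\xi)+B_{d,\mu}c
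\]
for some $c\in\R^{N-n-m+1}$. These formulas express $(q,d,\mu)$ as a locally Lipschitz function of $(a,c)$, which ranges over a subset of a space of dimension $N+1$. Thus $W_v$ is covered by countably many Lipschitz images of subsets of $\R^{N+1}$. In particular, its $(N+2)$-dimensional Hausdorff measure is zero.

We now use Eilenberg's inequality \cite[Theorem 7.7]{Mattila95}. It implies that, for a Lipschitz map from a set of zero $(N+2)$-dimensional measure into $\R^N$, almost every fibre has zero two-dimensional measure. Apply this to the projection $W_v\to\mathbb{Q}$. By Lemma \ref{lem-E}, every nonempty fibre contains a planar quadrant $\{(q,sd,\tau\mu)\mid s,\tau>0\}$. So almost every fibre is empty, which means that $\mathcal{Z}_v$ is a null set.

The set $\mathcal{Z}_v$ depends on $v$ only through $\cC(v)$, which is a face of $\cC(0)$. A polyhedral cone has finitely many faces, and the last claim follows.
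\end{proof}

\begin{remark}
The corresponding statement for MSCQ is false. MSCQ implies $\cT_\Gamma(\bx)=\cC(0)$ (see, e.g., \cite[Corollary 2.1]{LSP}), while $\cT_\Gamma(\bx)\subseteq\cL$ always holds. Suppose that Robinson's constraint qualification fails and that $\cC(0)\ne\{0\}$. Choose $0\ne\mu\in\cM(0)$ and $0\ne d\in\cC(0)$. Then MSCQ fails for every $q$ in the open half-space $\ip{\mu}{q(d)}+\theta_\mu(d)>0$. If also $-\mu\in\cM(0)$, as happens for equality constraints with dependent gradients, then MSCQ fails for almost every $q$. In both cases Theorem \ref{main} applies for almost every $q$.
\end{remark}

\section{Application of the graphical derivative of $\cN_\Gamma$}\label{sec4}

The map $\mathcal{S}$ in \eqref{Smap} is \emph{isolated calm} at $\bp$ for $\bx\in\mathcal{S}(\bp)$ if there is $\ell\ge0$ such that $\|x-\bx\|\le\ell\|p-\bp\|$ for all $(p,x)\in\gph\mathcal{S}$ near $(\bp,\bx)$. By the usual graphical derivative argument, Theorem \ref{main} extends the criterion of \cite[Theorem 4.1]{LSP} to systems without MSCQ.

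\begin{theorem}\label{calm}
Let $K$ satisfy {\rm(P)} and let $\bv:=-F(\bp,\bx)\in\nabla g(\bx)\cN_K(g(\bx))$. Suppose that weighted subregularity holds at $\bx$ for $\bv$. Then $\mathcal{S}$ is isolated calm at $\bp$ for $\bx$ provided that
\begin{equation}\label{crit}
 0\in F'((\bp,\bx);(0,d))+\cD_{\bv}(d)\quad\Longrightarrow\quad d=0 .
\end{equation}
If $F$ is continuously differentiable and $F_p'(\bp,\bx)$ is onto, then \eqref{crit} is also necessary.
\end{theorem}
\begin{proof}
If isolated calmness fails, there are $t_k\downarrow0$, unit vectors $d_k\to d$ and $p_k=\bp+o(t_k)$ with $\bx+t_kd_k\in\mathcal{S}(p_k)$. Since $F$ is locally Lipschitz and directionally differentiable,
\[
 -F(p_k,\bx+t_kd_k)=\bv-t_kF'((\bp,\bx);(0,d))+o(t_k).
\]
So $-F'((\bp,\bx);(0,d))\in D\cN_\Gamma(\bx|\bv)(d)=\cD_{\bv}(d)$, and \eqref{crit} fails.

Conversely, let $d\ne0$ violate \eqref{crit}. By Theorem \ref{main}, there are $t_k\downarrow0$, $x_k=\bx+t_kd+o(t_k)$ and $w_k\in\cN_\Gamma(x_k)$ with $F(\bp,x_k)+w_k=o(t_k)$. Under the additional assumptions, the implicit function theorem gives $p_k=\bp+o(t_k)$ with $F(p_k,x_k)+w_k=0$. Then $x_k\in\mathcal{S}(p_k)$, and isolated calmness fails.
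\end{proof}

We close with a nonpolyhedral example that has a nonzero normal, an unbounded multiplier set and a nonconvex critical cone.

\begin{example}\label{ex-cone}
Let $K=\{y\in\R^3\mid\|(y_1,y_2)\|\le y_3\}$, and let $g:\R^4\to\R^3$ be any $C^2$ mapping with
\[
 g(x)=(x_1,\,x_2,\,x_3x_4)+o(\|x\|^2).
\]
Take $\bx=0$ and $\bv=(1,0,0,0)$. Then $\cC(0)=\cC(\bv)=\{d\mid d_1=d_2=0\}$, and
\[
 \cM(0)=\{(0,0,-s)\mid s\ge0\},\qquad\cM(\bv)=\{(1,0,-s)\mid s\ge1\}.
\]
For each of these multipliers, $\cH_\lambda d=-s(0,0,d_4,d_3)$. For $d\in\cC(0)$, the normal cone to $\cC(0)$ at $d$ is $\R^2\times\{(0,0)\}$. Hence $\SQ(\bv_d,d)$ holds for all $d\ne0$, and so does weighted subregularity. Lemma \ref{lem-crit} gives
\[
 \cT_\Gamma(0)=\cC_\Gamma=\{d\mid d_1=d_2=0,\ d_3d_4\ge0\}.
\]
This cone is not convex. So MSCQ fails, not only for this system but for every description of $\Gamma$ as a smooth preimage of a convex set.

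By Theorem \ref{main}, $D\cN_\Gamma(0|\bv)(d)$ is empty for $d\notin\cC_\Gamma$, while for $d\in\cC_\Gamma$,
\[
 D\cN_\Gamma(0|\bv)(d)=\R^2\times
 \begin{cases}
 \{-(d_4,d_3)\}&\text{if }d_3d_4>0,\\
 \{-s(d_4,d_3)\mid s\ge1\}&\text{if }d_3d_4=0,\ d\ne0,\\
 \{(w_3,w_4)\mid w_3w_4=0\}&\text{if }d=0.
 \end{cases}
\]
The value at $d=0$ is strictly larger than $\cD_{\bv}(0)=\R^2\times\{(0,0)\}$.

Now let $F(p,x)=\gamma x-\bv-p$ with $\gamma\in\R$ and $\bp=0$. The inclusion $0\in\gamma d+\cD_{\bv}(d)$ has a nonzero solution exactly when $\gamma=1$. By Theorem \ref{calm}, $\mathcal{S}$ is isolated calm at $0$ for $0$ if and only if $\gamma\ne1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Arutyunov98} A.~V. Arutyunov, Second-order conditions in extremal problems. The abnormal points, \emph{Trans. Amer. Math. Soc.} 350 (1998), 4341--4365.

\bibitem{AAI08} A.~V. Arutyunov, E.~R. Avakov and A.~F. Izmailov, Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications, \emph{Math. Program.} 114 (2008), 37--68.

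\bibitem{Avakov85} E.~R. Avakov, Extremum conditions for smooth problems with equality-type constraints, \emph{USSR Comput. Math. Math. Phys.} 25 (1985), 24--32.

\bibitem{BS00} J.~F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{CH17} N.~H. Chieu and L.~V. Hien, Computation of graphical derivative for a class of normal cone mappings under a very weak condition, \emph{SIAM J. Optim.} 27 (2017), 190--204.

\bibitem{Gfrerer14} H. Gfrerer, On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs, \emph{Set-Valued Var. Anal.} 22 (2014), 79--115.

\bibitem{GM19} H. Gfrerer and B.~S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, \emph{SIAM J. Optim.} 29 (2019), 423--453; arXiv:1711.07082.

\bibitem{GO16} H. Gfrerer and J.~V. Outrata, On computation of generalized derivatives of the normal-cone mapping and their applications, \emph{Math. Oper. Res.} 41 (2016), 1535--1556.

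\bibitem{GO16b} H. Gfrerer and J.~V. Outrata, On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications, \emph{Optimization} 65 (2016), 671--700; arXiv:1611.08236.

\bibitem{HMS20} N.~T.~V. Hang, B.~S. Mordukhovich and M.~E. Sarabi, Second-order variational analysis in second-order cone programming, \emph{Math. Program.} 180 (2020), 75--116; arXiv:1707.07766.

\bibitem{LSP} Y. Liu, Y. Sun and S. Pan, Computation of graphical derivatives of normal cone maps to a class of conic constraint sets, arXiv:1709.05592.

\bibitem{Mattila95} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{MMS21} A. Mohammadi, B.~S. Mordukhovich and M.~E. Sarabi, Parabolic regularity in geometric variational analysis, \emph{Trans. Amer. Math. Soc.} 374 (2021), 1711--1763; arXiv:1909.00241.

\bibitem{MOR15} B.~S. Mordukhovich, J.~V. Outrata and H. Ram\'irez, Graphical derivatives and stability analysis for parameterized equilibria with conic constraints, \emph{Set-Valued Var. Anal.} 23 (2015), 687--704; arXiv:1412.0550.

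\bibitem{RW98} R.~T. Rockafellar and R.~J-B Wets, \emph{Variational Analysis}, Springer, 1998.

\end{thebibliography}
\end{document}
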